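# A sharp limit for the refined Weissman estimator of extreme quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The refined Weissman estimator of Allouche, El Methni and Girard extrapolates from the $(k+1)$th largest observation, using a Hill estimator computed on $k'\le k$ observations. Its known error is of order $n^{\rho/(1-2\rho)}$ up to logarithms, where $\rho<0$ is the second-order parameter. We determine how far this can be improved, for smooth heavy tails whose auxiliary function has constant sign and for $k$ at most a fixed fraction of $n$. At level $1/n$, the best deterministic pair $(k,k')$ has an asymptotically centred Gaussian error of order $(\log n)^{1-1/(2\rho)}/\sqrt n$, and a lower bound holds with the same constant. No third-order condition is needed. For a family of tails with $\rho=0$, the best error is still polynomial and we find its exponent.

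The best pair depends on the distribution. In the Hall–Welsh class, its performance at level $1/n$ can always be reproduced from an auxiliary sample of size $n^{1+\nu}$, drawn from an unknown rescaled power of the variable, if and only if $\nu\ge\min(1,-1/(2\rho))$. Finally, with its published settings, the selection algorithm that accompanies the estimator does not return an intermediate sequence. It makes the estimator inconsistent for the Burr, generalized Pareto and Fréchet distributions, even when $\rho$ is known.

**Key words:** extreme quantile, heavy-tailed distribution, oracle rate, lower bound, threshold selection.

**Mathematics Subject Classification:** 62G32, 62G20, 60G70.

## 1 Introduction

Insurers and engineers must often assess a loss $q(\alpha)$ that is exceeded with probability $\alpha\le 1/n$, where $n$ is the number of available observations. Such a quantile lies at the edge of the sample or beyond it, and has to be obtained by extrapolation.

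For a heavy tail with index $\gamma>0$, the standard tool is the Weissman estimator [16]. It starts from an order statistic and extrapolates with the Hill estimator [14] of $\gamma$, both determined by one sequence $k_n$. Balancing bias and variance gives an error of order $n^{\rho/(1-2\rho)}\log(1/\alpha)$ in the Hall–Welsh class, see [11, Theorem 4.3.8]. This is very slow when $\rho$ is close to zero.

Much work has gone into reducing the bias. Its leading term can be estimated and subtracted [9], or removed by tuning an additional parameter [4]. Further terms are treated in [2, 17] under higher-order assumptions. Allouche, El Methni and Girard [1] observed that the bias of the Hill estimator and the bias of the extrapolation have opposite signs. They compute the Hill estimator with a second sequence $k'_n$, chosen so that the two leading terms cancel. The limit law becomes centred, but the power of $n$ in the rate they prove is unchanged.

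For estimators with one sequence, the best deterministic choice is the usual benchmark. Under second-order conditions it can be matched from the data, see [7, 13] for the tail-index and [8] for quantiles. Its power of $n$ agrees with the minimax bounds [5, 6, 12]. To our knowledge, the best choice of two sequences has not been determined.

In this work we determine it, and find that the situation is quite different. Under a smoothness and sign condition, the whole bias can be cancelled, and $\rho$ moves from the power of $n$ to the power of $\log n$. Section 2 gives the optimal rate and constant, and treats tails with $\rho=0$, which are excluded in [1]. These are oracle results, in that the optimal pair depends on the distribution. Section 3 determines how much data is needed to learn this pair, and then examines the selection algorithm of [1]. Section 4 concludes, and all proofs are in the Appendix.

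## 2 The best choice of two sequences

### 2.1 Statistical framework

Consider i.i.d. observations $X_1,\dots,X_n$ with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Write $U(t)=F^{\leftarrow}(1-1/t)$, so that $q(\alpha)=U(1/\alpha)$. Fix $p\in(0,1)$, the largest fraction of the sample that may be used. Our basic assumption is of von Mises type.

**(C)** There are $\gamma>0$ and $t_0\in(1,1/p)$ such that, on $[t_0,\infty)$, $U$ is positive with a continuous positive derivative, and the function
$$A(t)=tU'(t)/U(t)-\gamma$$
does not vanish and tends to $0$ at infinity.

If $|A|$ is also regularly varying with index $\rho<0$, then the second-order condition of [1] holds with auxiliary function $A$. The Hall–Welsh case is
$$A(t)\sim\beta\gamma t^{\rho}\quad\text{as } t\to\infty,\qquad \beta\ne0,\ \rho<0. \tag{1}$$

The estimators under study are
$$\hat q_n(k,k')=X_{n-k,n}\,d^{\,\mathrm H(k')},\qquad d=\frac{k}{n\alpha},\qquad \mathrm H(k')=\frac1{k'}\sum_{i=1}^{k'}\log\frac{X_{n-i+1,n}}{X_{n-k',n}}. \tag{2}$$
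A deterministic pair of integers is called *admissible* if $1\le k'\le k\le pn$ and $d\ge2$. When $\alpha\le1/n$, the last condition excludes at most $k=1$. A sequence $(k_n)$ is *intermediate* if $k_n\to\infty$ and $k_n/n\to0$.

The choice proposed in [1] is $k'_n=k_n^\star$, where $d_n=k_n/(n\alpha_n)$ and
$$k_n^\star=k_n\left(\frac{-\rho}{1-\rho}\,\frac{\log d_n}{1-d_n^{\rho}}\right)^{1/\rho}. \tag{3}$$
Under (1) and the conditions
$$\sqrt{k_n}(\log d_n)^{1/(2\rho)-1}A(n/k_n)\to\lambda'\in\mathbb R,\qquad (\log d_n)^{1-1/(2\rho)}/\sqrt{k_n}\to0, \tag{4}$$
Corollary 2 of [1] gives
$$\frac{\sqrt{k_n^\star}}{\log d_n}\left(\frac{\hat q_n(k_n,k'_n)}{q(\alpha_n)}-1\right)\xrightarrow{d}\mathcal N(0,\gamma^2). \tag{5}$$
It is the first condition in (4) that limits the rate.

### 2.2 Asymptotic analysis

We measure the error by $R_n(k,k')=\log(\hat q_n(k,k')/q(\alpha))$, with $R_n=\infty$ if $X_{n-k,n}\le0$. Put $\bar A(t)=\int_1^\infty A(ts)s^{-2}ds$, and define the bias and the noise level by
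$$B_n(k,k')=(\log d)\,\bar A(n/k')-\int_{n/k}^{1/\alpha}A(t)\frac{dt}t,\qquad S_n(k,k')=\frac{\gamma\log d}{\sqrt{k'}}. \tag{6}$$
The following description of the error holds whatever the size of $B_n/S_n$.

**Lemma 1.** *Assume (C). There are positive constants $C,\delta,C_1,C_2,\dots$, depending only on $F$ and $p$, such that for all $n$, $\alpha$, admissible pairs $(k,k')$ and $x>0$:*

(i) $\mathbb P(|R_n-B_n|>xS_n)\le C_jx^{-2j}+e^{-\delta n}$ *for every integer $j\ge1$;*

(ii) $\mathbb P(|R_n|\le x)\le Cx/S_n+e^{-\delta n}$;

(iii) $|B_n(k,k'+1)-B_n(k,k')|\le C(\log d)/k'$ *if $k'<k$.*

*Moreover:*

(iv) $(R_n-B_n)/S_n\xrightarrow{d}\mathcal N(0,1)$ *along any admissible pairs with $(k'_n)$ intermediate and $d_n\to\infty$.*

As a first consequence, changing $k_n^\star$ by a factor $1+o(1)$ removes the first condition in (4) altogether.

**Corollary 1.** *Assume (C), (1) and $\alpha_n\le1/n$. Let $(k_n)$ be any intermediate sequence such that $(\log d_n)^{1-1/(2\rho)}/\sqrt{k_n}\to0$. Then (5) holds for some deterministic sequence $k'_n\sim k_n^\star$, which depends on $F$.*

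Thus $k_n/n$ may tend to zero arbitrarily slowly. Our main result shows exactly where the improvement stops. Suppose that $|A|$ is regularly varying with index $\rho<0$, and let
$$L_n=\log(1/\alpha_n),\qquad J=\int_{1/p}^\infty|A(t)|\frac{dt}t .$$
For large $n$, choose $t_n\ge t_0$ and define $\sigma_n$ by
$$|A(t_n)|=\frac{(1-\rho)J}{L_n},\qquad \sigma_n=\gamma L_n\sqrt{t_n/n}. \tag{7}$$
All choices of $t_n$ are asymptotically equivalent, and $t_n=L_n^{-1/\rho+o(1)}$. Denote by $\Phi$ the standard Gaussian distribution function.

**Theorem 1.** *Assume (C), with $|A|$ regularly varying of index $\rho<0$, and let $\alpha_n\le1/n$.*

(i) *If $\sigma_n\to0$, there is an intermediate sequence $k'_n\sim n/t_n$ such that*
$$R_n(\lfloor pn\rfloor,k'_n)/\sigma_n\xrightarrow{d}\mathcal N(0,1).$$

(ii) *If $\sigma_n\to0$, then for every sequence of admissible pairs and every $x>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(|R_n(k_n,k'_n)|\le x\sigma_n\big)\le2\Phi(x)-1.$$

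(iii) *If $\sigma_n\not\to0$, no sequence of admissible pairs gives $R_n\xrightarrow{\mathbb P}0$.*

In the Hall–Welsh case (1), the optimal error is
$$\sigma_n\sim\gamma\left(\frac{|\beta|\gamma}{(1-\rho)J}\right)^{-1/(2\rho)}\frac{L_n^{1-1/(2\rho)}}{\sqrt n}. \tag{8}$$
Let $w_n=L_nn^{\rho/(1-2\rho)}$ be the order of the error obtained with one sequence. Then $\sigma_n$ is of order $w_n^{1-1/(2\rho)}$. So the second sequence raises the error to a power larger than one, but it does not enlarge the range $w_n\to0$ of levels at which consistency is possible. By Corollary 1, two intermediate sequences approach the order (8) to within any factor tending to infinity.

When $\rho=0$, the second sequence can enlarge this range as well. Define
$$h(\theta)=(1-\theta)^{1/\theta}\ \text{ for }0<\theta<1,\qquad h(\theta)=0\ \text{ for }\theta\ge1 .$$

**Theorem 2.** *Assume (C), with $u\mapsto|A(e^u)|$ regularly varying of index $-\theta<0$. Let $\alpha_n=n^{-a}$ with $a\ge1$, and put $\kappa=(1-ah(\theta))/2$.*

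(i) *If $\kappa>0$, there are intermediate sequences $k'_n\le k_n$ such that $S_n=n^{-\kappa+o(1)}$ and $R_n/S_n\xrightarrow{d}\mathcal N(0,1)$. For every sequence of admissible pairs and every $\kappa'>\kappa$, $\mathbb P(|R_n|\le n^{-\kappa'})\to0$.*

(ii) *If $\kappa<0$, then $|R_n|\xrightarrow{\mathbb P}\infty$ for every sequence of admissible pairs.*

(iii) *If $\theta<1$ and $a>1$, then $|R_n|\xrightarrow{\mathbb P}\infty$ for every sequence of admissible pairs with $k'_n=k_n$.*

One has $h(\theta)<1/e$, and $h(\theta)\to1/e$ as $\theta\to0$. Hence a polynomial rate is available for every distribution in Theorem 2 if and only if $a\le e$.

### 2.3 Examples

Here and in the Appendix, we write $r=-\rho$.

**Burr and generalized Pareto distributions.** Up to scale, $U(t)=(t^r-1)^{\gamma/r}$, with $r=\gamma$ in the generalized Pareto case. Then $A(t)=\gamma/(t^r-1)$, so that (C) holds for every $p$ and (1) holds with $\beta=1$. The equation $B_n=0$ reads
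$$(\log d)\sum_{j\ge1}\frac{(k'/n)^{jr}}{1+jr}=\sum_{j\ge1}\frac{(k/n)^{jr}-\alpha^{jr}}{jr}.$$
Keeping only the terms $j=1$ gives exactly (3). For $\rho=-1/8$ and $\alpha_n=1/n$, solving the full equation replaces the classical order $n^{-1/10}\log n$ by $n^{-1/2}(\log n)^5$.

**A tail with $\rho=0$.** Let $U(t)=t^\gamma\exp(\sqrt{\log t})$, so that $\theta=1/2$ and $h(\theta)=1/4$. For $1<a<4$, the original Weissman estimator is inconsistent for every admissible choice of $k_n$, whereas the best pair has error $n^{-(4-a)/8+o(1)}$. For $a>4$, no admissible pair is consistent.

## 3 Selection of the sequences from data

### 3.1 Learning the best pair

Replacing $U$ by $cU^b$, with $b,c>0$, multiplies $B_n$ and $S_n$ by $b$. The best pair is therefore unchanged. This suggests learning it from an independent auxiliary sample $Y_1,\dots,Y_N$, whose tail quantile function equals $cU^b$ on $[t_0,\infty)$ with $b$ and $c$ unknown. On its own, such a sample identifies neither $\gamma$ nor $q(\alpha_n)$.

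Let $\alpha_n=n^{-a}$ and $N=mn$, where $m=\lceil n^\nu\rceil$. Denote by $\hat q^Y_N$ the estimator (2) computed on the auxiliary sample, at the same level $\alpha_n$. Define a pilot estimator by
$$\tilde q=\begin{cases}Y_{N-\lceil N\alpha_n\rceil,N}&\text{if }m\alpha_n\ge1,\\ \hat q^Y_N(2n,2n)&\text{otherwise.}\end{cases}$$
Take $k_n=\lfloor pn\rfloor$, and let $\hat k'_n$ be the smallest minimizer over $1\le k'\le k_n$ of $|Z(k')|$, where
$$Z(k')=\log\hat q_N^Y(mk_n,mk')-\log\tilde q .$$
This rule uses no parameter of either distribution.

**Theorem 3.** *Let $\gamma>0$, $\beta\neq0$, $\rho<0$ and $\alpha_n=n^{-a}$ with $a\ge1$. Put $\nu^\star=\min(a,-1/(2\rho))$.*

(i) *If $\nu\ge\nu^\star$, then for every $F$ satisfying (C) and (1), and all $b,c>0$,*
$$R_n(k_n,\hat k'_n)/\sigma_n\xrightarrow{d}\mathcal N(0,1).$$

(ii) *If $0\le\nu<\nu^\star$, then*
$$\kappa_\nu:=\max\left(\frac{-\rho(1+\nu)}{1-2\rho},\frac{1+\nu-a}2\right)<\frac12 .$$
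*For every sequence of positive estimators $\check q_n$ based on both samples, there is a distribution $F$ satisfying (C) and (1) such that, with $b=c=1$,*
$$\liminf_{n\to\infty}\mathbb P\left(\left|\log\frac{\check q_n}{q(\alpha_n)}\right|\le\frac{n^{-\kappa_\nu}}{\log n}\right)=0 .$$

The estimators in (ii) may depend on $\gamma$, $\beta$ and $\rho$, and the distribution $F$ does not depend on $n$. The case $\nu=0$ covers every data-driven choice of $(k,k')$ based on the original sample, and $\kappa_0$ is the classical exponent of [12]. Combined with Theorem 1, it shows that every such choice loses at least a factor $n^{1/(2-4\rho)+o(1)}$ against the best deterministic pair, for some distribution and along a subsequence. This is the main difference from estimators with one sequence.

### 3.2 The bisection algorithm

In [1], $k_n$ is selected by Algorithm 1, which runs $T$ trees. Each tree independently draws a left point uniformly in $\{a^{(0)},\dots,c^{(0)}-1\}$, and then a right point uniformly among the larger integers up to $c^{(0)}$. It searches between these two points by bisection. The selected value $k_n^\dagger$ is the median of the $T$ results. The published settings are $T=10^4$, $a^{(0)}=15$ and $c^{(0)}=3n/4$.

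The second sequence $\hat k_n^\star$ is then the integer part of (3), with $k_n^\dagger$ in place of $k_n$ and an estimator $\hat\rho_n$ in place of $\rho$. Under (1), define
$$\Delta(x)=\int_{1/x}^\infty\big(A(t)-\beta\gamma t^\rho\big)\frac{dt}t,\qquad 0<x\le3/4 .$$

**Theorem 4.** *Consider Algorithm 1 of [1] with the above settings.*

(i) *Whatever the input series,* $\liminf_{n}\mathbb P(0.35n\le k_n^\dagger\le0.63n)\ge1-10^{-7}$.

(ii) *Assume (C) with $p=3/4$, and (1). Let $\alpha_n=n^{-a}$ with $a\ge1$, and suppose that $(\hat\rho_n-\rho)\log\log n\xrightarrow{\mathbb P}0$. Then*
$$R_n(k_n^\dagger,\hat k_n^\star)=-\Delta(k_n^\dagger/n)+o_P(1).$$
*If $\Delta$ has no zero in $(0,3/4]$, then $\mathbb P(|R_n(k_n^\dagger,\hat k_n^\star)|\le x_n)\to0$ for every sequence $x_n\to0$.*

The algorithm thus returns sequences of the same orders as the optimal ones in Theorem 1. At these orders, however, (3) cancels only part of the bias. For the Burr and generalized Pareto distributions,
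$$\Delta(x)=\frac\gamma r\sum_{j\ge2}\frac{x^{jr}}j>0 .$$
The Fréchet distribution has $U(t)=(-\log(1-1/t))^{-\gamma}$. It satisfies (C) for every $p$, and (1) with $\rho=-1$ and $\beta=1/2$. Here
$$\Delta(x)=\gamma\left(\log\frac{-\log(1-x)}x-\frac x2\right)>0,$$
because $-\log(1-x)/x=\int_0^1(1-sx)^{-1}ds>\int_0^1e^{sx}ds\ge e^{x/2}$.

In these three families, the procedure asymptotically underestimates the quantile, even when $\hat\rho_n=\rho$. The confidence interval derived from (5) has a relative width tending to zero, so its coverage probability tends to zero.

For instance, the generalized Pareto distribution with $\gamma=1/8$ has $e^{-\Delta(0.35)}<0.3$. With limiting probability at least $1-10^{-7}$, the estimate is then below 30% of the true quantile. This asymptotic statement does not contradict the experiments of [1], where $n=500$. Nor does it contradict the limit theorems of [1], which assume that $k_n$ is intermediate.

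## 4 Conclusion

Under (C) and for $\rho<0$, two well-chosen sequences bring the Weissman estimator of $q(n^{-a})$ within a power of $\log n$ of the parametric rate, and Theorem 1 gives the exact limit. The remaining difficulty is to select them. Reaching this limit throughout the Hall–Welsh case requires polynomially more data than the sample provides. The performance of a two-sequence estimator at its best deterministic tuning is therefore not, in general, an attainable benchmark. We have not studied finite-sample behaviour numerically, nor tail-index estimators other than Hill's.

## Appendix: proofs

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem [3, Section 1.5], together with two inequalities for independent real random variables $Z_i$.

- If the $Z_i$ are centred, then $\|\sum Z_i\|_{2j}\le K_j(\sum\|Z_i\|_{2j}^2)^{1/2}$, where $K_j$ depends only on $j\ge1$. This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.
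- If $Z_1,\dots,Z_k$ have densities bounded by $K$, then $k^{-1/2}\sum Z_i$ has a density bounded by $\sqrt2K$. This consequence of results of Rogozin and Ball is [15, Theorem 1.2].

Write $Q(u)=\log U(e^u)$, $\eta(u)=A(e^u)$ and $g=Q'=\gamma+\eta$. Put $u_k=\log(n/k)$, $D=\log d$ and
$$\bar\eta(v)=\bar A(e^v)=\int_0^\infty\eta(v+s)e^{-s}ds .$$

**Proof of Lemma 1.** Represent $X_i=U(e^{E_i})$, where the $E_i$ are independent standard exponential variables, ordered as $E_{(1)}\ge\dots\ge E_{(n)}$. Since $1/t_0>p$, Hoeffding's inequality shows that $E_{(\lfloor pn\rfloor+1)}>\log t_0$ except with probability at most $e^{-\delta n}$. On this event, the estimators involve $Q$ only on $[\log t_0,\infty)$.

At the cost of the terms $e^{-\delta n}$, we may therefore redefine $g$ to be constant on $[0,\log t_0]$, and extend $Q$ accordingly. Then $0<g_-\le g\le g_+<\infty$ for some constants $g_\pm$. The derivative $\bar\eta'=\bar\eta-\eta$ is bounded and tends to zero at infinity. Since $|u_{k'+1}-u_{k'}|\le1/k'$, (iii) follows.

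Let $\mathcal G=\sigma(E_{(i)},\,i>k')$ and $V=E_{(k'+1)}$. Given $\mathcal G$, the Hill estimator is distributed as the mean of $k'$ independent copies of
$$W=Q(V+\xi)-Q(V),$$
where $\xi$ is standard exponential. This variable satisfies $0\le W\le g_+\xi$. Its conditional mean is $\gamma+\bar\eta(V)$, and its conditional density is at most $1/g_-$.

Since $k\ge k'$, the order statistic $X_{n-k,n}$ is $\mathcal G$-measurable. The conditional density of $R_n$ is thus at most $\sqrt{2k'}/(g_-D)$, which proves (ii).

Next, $\log q(\alpha)=Q(u_k)+\gamma D+\int_{u_k}^{u_k+D}\eta$. Hence $R_n-B_n=T_1+T_2+T_3$, where
$$T_1=Q(E_{(k+1)})-Q(u_k),\quad T_2=D\big(\bar\eta(V)-\bar\eta(u_{k'})\big),\quad T_3=D\big(\mathrm H(k')-\gamma-\bar\eta(V)\big).$$
By Rényi's representation, $E_{(k+1)}=\sum_{i=k+1}^n\zeta_i/i$ with independent standard exponential $\zeta_i$. Its mean differs from $u_k$ by at most $1/k$. The moment inequality gives
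$$\|E_{(k+1)}-u_k\|_{2j}=O(k^{-1/2}),\qquad\|T_1\|_{2j}=O(k^{-1/2}), \tag{9}$$
uniformly in $n$ and $k$. The first bound, applied with $k'$, gives $\|T_2\|_{2j}=O(S_n)$. Applied conditionally on $\mathcal G$, the moment inequality also gives $\|T_3\|_{2j}=O(S_n)$. As $k\ge k'$ and $D\ge\log2$, Markov's inequality yields (i).

For (iv), (9) gives $T_1/S_n=O_P(1/D)=o_P(1)$. Both $u_{k'}$ and $V$ tend to infinity, the latter in probability. The mean value theorem and $\bar\eta'\to0$ then give $T_2/S_n=o_P(1)$.

Finally, $|W-\gamma\xi|\le\xi\sup_{u\ge V}|\eta(u)|$. So $T_3/S_n$ is distributed as $k'^{-1/2}\sum_{i\le k'}(\xi_i-1)$ plus a conditionally centred remainder. The conditional variance of this remainder is at most $2\gamma^{-2}\sup_{u\ge V}\eta(u)^2=o_P(1)$. The central limit theorem concludes the proof. ■

Two consequences of Lemma 1 will be used repeatedly.

**(a)** *If $\mathbb P(|R_n|\le x_n)\ge\varepsilon>0$ along a subsequence, then $|B_n|+S_n=O(x_n)$ along it.*

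Indeed, (ii) gives $S_n=O(x_n)$. By (i), for a large fixed $x$, the events $\{|R_n-B_n|\le xS_n\}$ and $\{|R_n|\le x_n\}$ eventually intersect. Hence $|B_n|\le x_n+xS_n$.

**(b)** *Let $\alpha_n\le1/n$ and $k_n\le pn$. Suppose that $B_n(k_n,\cdot)$ has opposite signs at two intermediate sequences bounded by $k_n$. Then some $k'_n$ between them satisfies $|B_n|\le CD/k'_n=o(S_n)$ and $R_n/S_n\xrightarrow{d}\mathcal N(0,1)$.*

To see this, apply (iii) to two consecutive integers at which the sign changes, and then use (iv), noting that $d_n\ge k_n\to\infty$.

Also, if $|A|$ is regularly varying with index $\rho\le0$, then Potter's bounds and dominated convergence give
$$\bar A(t)\sim A(t)/(1-\rho). \tag{10}$$

**Proof of Corollary 1.** Here $D\to\infty$ and $k_n^\star\sim k_n(rD/(1+r))^{-1/r}$. Thus $k_n^\star=o(k_n)$ and, by assumption, $D/\sqrt{k_n^\star}\to0$. For fixed $y>0$, (1), (6) and (10) give
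$$B_n(k_n,\lceil yk_n^\star\rceil)=\frac{\beta\gamma}r\left(\frac{k_n}n\right)^r\big(y^r-1+o(1)\big).$$
If $\varepsilon_n\to0$ slowly enough, the values at $y=1-\varepsilon_n$ and $y=1+\varepsilon_n$ therefore have opposite signs. By (b), some $k'_n\sim k_n^\star$ satisfies $R_n/S_n\xrightarrow{d}\mathcal N(0,1)$. Since $S_n\to0$, the delta method gives (5). ■

**Proof of Theorem 1.** (i) Let $k_n=\lfloor pn\rfloor$. Then $D\sim L_n$, and the integral in (6) tends to $\operatorname{sign}(A)J$. The sequence $n/t_n$ is intermediate, because $t_n\to\infty$ and $\sigma_n\to0$. For fixed $y>0$, (7) and (10) give
$$B_n(k_n,\lceil yn/t_n\rceil)\to\operatorname{sign}(A)\,J\,(y^r-1).$$
As in the previous proof, (b) provides $k'_n\sim n/t_n$ such that
$$S_n\sim\sigma_n,\qquad B_n=o(\sigma_n), \tag{11}$$
and $R_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.

For the two remaining parts, we first show that, along any subsequence of admissible pairs,
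$$B_n\to0\ \text{ and }\ D\sim L_n\quad\Longrightarrow\quad k'_n/n\to0\ \text{ and }\ \liminf S_n/\sigma_n\ge1. \tag{12}$$
Since $k_n\le pn$, the integral in (6) is at most $J$ in absolute value. The assumptions of (12) thus give $|\bar A(n/k'_n)|\le(J+o(1))/L_n\to0$. The function $\bar A$ is continuous and does not vanish on $[1/p,\infty)$, so $n/k'_n\to\infty$.

By (7) and (10), $|A(n/k'_n)|\le(1+o(1))|A(t_n)|$. Since $\rho<0$, Potter's bounds imply $n/k'_n\ge(1+o(1))t_n$. This proves (12).

(ii) Suppose that $\mathbb P(|R_n|\le x\sigma_n)$ converges along a subsequence to a limit larger than $2\Phi(x)-1$. By (a), $|B_n|+S_n=O(\sigma_n)\to0$. In particular, $k'_n\to\infty$. After a further extraction, one of two cases holds.

- If $L_n/\log n\to\infty$, then $D\sim L_n$, because $L_n-\log n\le D\le L_n$.
- If $L_n=O(\log n)$, then $\sigma_n=n^{-1/2+o(1)}$, so $k_n\ge k'_n\ge(\gamma\log 2/S_n)^2\ge n^{1-o(1)}$. Hence $D=L_n-o(\log n)\sim L_n$.

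In both cases, (12) and Lemma 1(iv) apply. Convergence of distribution functions to $\Phi$ is uniform, and among intervals of a given length the centred one has the largest Gaussian measure. Therefore
$$\mathbb P(|R_n|\le x\sigma_n)\le2\Phi(x\sigma_n/S_n)-1+o(1)\le2\Phi(x)-1+o(1),$$
a contradiction.

(iii) Take a subsequence along which $\sigma_n$ is bounded away from zero. Along it $L_n/\log n\to\infty$, since $L_n=O(\log n)$ would imply $\sigma_n\to0$. Hence $D\sim L_n$. If $R_n\xrightarrow{\mathbb P}0$, then $\mathbb P(|R_n|\le x_n)\to1$ for some $x_n\to0$. By (a), $B_n\to0$ and $S_n\to0$, which contradicts (12). ■

**Proof of Theorem 2.** Put $\lambda=\log n$. From any sequence of admissible pairs, one can extract a subsequence along which $u_k/\lambda\to x$ and $u_{k'}/\lambda\to y$, with $0\le x\le y\le1$. Along it $D/\lambda\to a-x$, and
$$\frac{\bar\eta(u_{k'})}{\eta(\lambda)}\to y^{-\theta},\qquad\frac1{\lambda\eta(\lambda)}\int_{u_k}^{a\lambda}\eta\to\int_x^as^{-\theta}ds, \tag{13}$$
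where infinite limits are allowed.

To check the first limit, note that $\bar\eta\sim\eta$ by (10). For $y>0$, it then follows from the uniform convergence theorem. For $y=0$, it follows from Potter's bounds if $u_{k'}\to\infty$, and from $\eta(\lambda)\to0$ if $u_{k'}$ is bounded.

The second limit follows from uniform convergence if $x>0$. If $x=0$, restricting the integral to $[\varepsilon\lambda,a\lambda]$ and letting $\varepsilon\to0$ gives the lower bound. When $\theta<1$, Karamata's theorem gives the matching upper bound.

Consequently, except when $y=0$ and $\theta\ge1$,
$$\frac{B_n}{\lambda\eta(\lambda)}\to\psi(x,y):=(a-x)y^{-\theta}-\int_x^as^{-\theta}ds. \tag{14}$$

*Lower bounds.* Suppose that $\theta<1$, so that $\lambda|\eta(\lambda)|\to\infty$. For $x<a$, the mean of $s^{-\theta}$ over $[x,a]$ is at most its mean over $[0,a]$, which equals $(ah(\theta))^{-\theta}$. If $y<ah(\theta)$, it follows that $\psi(x,y)>0$ and $|B_n|\to\infty$. Thus
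$$B_n=O(1)\quad\Longrightarrow\quad y\ge ah(\theta), \tag{15}$$
and this implication is trivial when $\theta\ge1$.

If $\kappa<0$, the conclusion of (15) is impossible, and (a) gives (ii). If $\kappa>0$, it implies $S_n\ge n^{-(1-y)/2+o(1)}\ge n^{-\kappa+o(1)}$, and (a) gives the second statement in (i). In case (iii), $x=y<a$, so $\psi(x,x)>0$ and $|B_n|\to\infty$. Again (a) concludes.

*Upper bound.* Let $\kappa>0$ and $k_n=\lfloor n/\log n\rfloor$, so that $x=0$. Note that $\psi(0,y)<0$ for $y>ah(\theta)$. Fix $y_1\in(ah(\theta),1)$. By (14), $B_n/\eta(\lambda)$ is eventually negative at $k'=\lceil n^{1-y_1}\rceil$.

At $k'=k_n$ it is eventually positive. Indeed, $u_k\sim\log\lambda$ gives $D|\bar\eta(u_k)|=\lambda^{1+o(1)}$, whereas $\int_{u_k}^{a\lambda}|\eta|\le\lambda^{\max(1-\theta,0)+o(1)}$.

By (b), there is $k'_n\ge n^{1-y_1}$ such that $R_n/S_n\xrightarrow{d}\mathcal N(0,1)$ and $|B_n|\le CD/k'_n$. This bound is polynomially small, so both $B_n$ and $B_n/(\lambda\eta(\lambda))$ tend to zero. By (14) and (15), the only possible limit $y$ is $ah(\theta)$. Hence $k'_n=n^{2\kappa+o(1)}$ and $S_n=n^{-\kappa+o(1)}$. ■

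**Proof of Theorem 3.** (i) Let $q^Y=c\,q(\alpha_n)^b$ be the auxiliary quantile. We first show that
$$\varepsilon_n:=|\log(\tilde q/q^Y)|=O_P(n^{-1/2}\log n)=o_P(\sigma_n). \tag{16}$$
If $m\alpha_n\ge1$, then $N\alpha_n\ge n$. In this case (16) follows from (9), the rounding of $N\alpha_n$ contributing $O(1/n)$.

If $m\alpha_n<1$, then $\nu<a$, and therefore $\nu\ge1/(2r)$. The pair $(2n,2n)$ is eventually admissible for the auxiliary sample. Its bias is $O(m^{-r}\log n)=O(n^{-1/2}\log n)$, and its noise level is $O(n^{-1/2}\log n)$. Lemma 1(i) gives (16).

For the auxiliary sample, the pair $(mk_n,mk')$ has bias $bB_n(k_n,k')$ and noise level $bS_n(k_n,k')/\sqrt m$. Apply Lemma 1(i) with $x=m^{1/4}$ and $j>2/\nu$, and take a union bound over $k'$. With probability tending to one,
$$|Z(k')-bB_n(k_n,k')|\le b\,m^{-1/4}S_n(k_n,k')+\varepsilon_n\quad\text{for all }1\le k'\le k_n. \tag{17}$$
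At the sequence $k'_n$ of (11), this gives $Z(k'_n)=o_P(\sigma_n)$. Hence $Z(\hat k'_n)=o_P(\sigma_n)$, and a second use of (17) yields
$$|B_n(k_n,\hat k'_n)|\le m^{-1/4}S_n(k_n,\hat k'_n)+o_P(\sigma_n). \tag{18}$$

Since $S_n\le\gamma a\log n$, the right-hand side of (18) is $o_P(1)$. Thus $L_n|\bar A(n/\hat k'_n)|\xrightarrow{\mathbb P}J$. The argument for (12), used in both directions, gives $\hat k'_nt_n/n\xrightarrow{\mathbb P}1$. Returning to (18), we obtain $B_n(k_n,\hat k'_n)=o_P(\sigma_n)$.

There is therefore a deterministic $\delta_n\to0$ such that, with probability tending to one, $\hat k'_n$ belongs to
$$G_n=\{k':\ |k't_n/n-1|\le\delta_n,\ |B_n(k_n,k')|\le\delta_n\sigma_n\}.$$
By Lemma 1(iv), $R_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$ along every deterministic sequence chosen in the sets $G_n$. The distribution functions thus converge uniformly over $G_n$. As $\hat k'_n$ is independent of the $X_i$, conditioning on it proves (i).

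(ii) The inequality $\kappa_\nu<1/2$ is equivalent to $\nu<\nu^\star$. We perturb the tail, in the spirit of [12], and accumulate the perturbations in one distribution, as is usual for individual lower bounds [10, Chapter 3]. Put
$$w=\min\Big(a,\frac{1+\nu}{1+2r}\Big),\qquad v_n=w\log n-1,\qquad x_n=\frac{n^{-\kappa_\nu}}{\log n},\qquad M_n=(m+1)n .$$
Here $M_n$ is the total number of observations. Since $\kappa_\nu=(1+\nu-w)/2\ge rw$,
$$x_ne^{rv_n}\to0,\qquad M_nx_n^2e^{-v_n}\to0,\qquad v_n+1\le L_n. \tag{19}$$

Let $g$ be a bounded Lipschitz function on $[0,\infty)$, bounded away from zero. Denote by $P_g$ the law of $Q(E)$, where $Q(u)=\int_0^ug$ and $E$ is standard exponential. It is the law of $\log X$ when $U(t)=e^{Q(\log t)}$, and its density at $Q(u)$ is $e^{-u}/g(u)$.

Let $\varphi$ be a continuously differentiable probability density supported in $[0,1]$. For a fixed integer $i\ge1$, put
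$$g^{n,i}=g+3ix_n\varphi(\cdot-v_n).$$
By (19), this increases $\log q(\alpha_n)$ by $3ix_n$. Write $\int_0^ug^{n,i}=Q(u+s(u))$. Then $s(u)=0$ for $u\le v_n$, and $0\le s(u)\le3ix_n/\inf g$ everywhere. At the point $Q(u+s(u))$,
$$\frac{dP_g}{dP_{g^{n,i}}}=e^{-s(u)}\frac{g^{n,i}(u)}{g(u+s(u))}=1+O(x_n)\mathbf 1\{u>v_n\},$$
uniformly in $u$. The $\chi^2$-divergence is thus $O(x_n^2e^{-v_n})=o(1/M_n)$. Hence the total variation distance between the $M_n$-fold products tends to zero.

Fix $j\ge1$. For $i=1,\dots,j$, consider the event that $\log\check q_n$ lies within $x_n$ of the log-quantile associated with $g^{n,i}$. These events are disjoint, so one of them has probability at most $1/j$ under $g$. For $n$ large enough, it has probability at most $2/j$ under the corresponding $g^{n,i}$.

Start from $g_0(u)=\gamma\exp(\beta e^{-ru})$, which satisfies (C) and (1). At step $j$, apply the preceding argument to $g_{j-1}$. This gives $n_j$ and $g_j$ such that $\check q_{n_j}$ has error at most $x_{n_j}$ with probability at most $2/j$ under $g_j$. By (19), $n_j$ can be taken so large that:

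- the added term is at most $|g_0-\gamma|/(2j)$;
- if $j\ge2$, then $v_{n_j}>\max\big(L_{n_{j-1}},\log(jM_{n_{j-1}})\big)$.

The added terms have disjoint supports that move to infinity. So $g_\infty=\lim g_j$ is continuous and positive, and the ratio $(g_\infty-\gamma)/(g_0-\gamma)$ lies in $[1/2,3/2]$ and tends to one. The associated distribution $F$ thus satisfies (C) and (1).

Finally, $g_\infty=g_j$ on $[0,v_{n_{j+1}}]$, so the two distributions have the same quantile at level $\alpha_{n_j}$. Their samples of size $M_{n_j}$, built from the same exponential variables, differ with probability at most $M_{n_j}e^{-v_{n_{j+1}}}\le1/j$. Under $F$, the probability in (ii) is therefore at most $3/j$ at $n=n_j$. ■

**Proof of Theorem 4.** (i) Whatever the data, each tree returns a point between its left and right starting points. After division by $3n/4$, these two points converge in distribution to $V_1$ and $1-(1-V_1)V_2$, where $V_1$ and $V_2$ are independent and uniform on $[0,1]$. Now
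$$\mathbb P(V_1\le0.47)=0.47,\qquad\mathbb P\big(1-(1-V_1)V_2\ge5/6\big)=\frac{1+\log6}6<0.47 .$$
Let $n$ be large. If $k_n^\dagger<0.35n$, then at least $T/2$ left points lie below $0.47\times3n/4$. If $k_n^\dagger>0.63n$, then at least $T/2$ right points lie above $(5/6)\times3n/4$. By Hoeffding's inequality, each of these events has limiting probability at most $\exp(-2T\times0.03^2)=e^{-18}$. Since $2e^{-18}<10^{-7}$, (i) follows.

(ii) Comparing $k_n^\dagger$ with the smallest left point gives $\limsup_n\mathbb P(k_n^\dagger\le\varepsilon n)\le4T\varepsilon/3$. It is thus enough to argue on the event $\{k_n^\dagger>\varepsilon n\}$ and then let $\varepsilon\to0$.

On this event, $D=a\log n+O(1)$. The assumption on $\hat\rho_n$ gives $d^{\hat\rho_n}\xrightarrow{\mathbb P}0$ and $D^{1/\hat\rho_n-1/\rho}\xrightarrow{\mathbb P}1$. Therefore
$$\hat k_n^\star=k_n^\dagger\left(\frac{rD}{1+r}\right)^{-1/r}(1+o_P(1)). \tag{20}$$
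In particular, $\sqrt n\le\hat k_n^\star\le k_n^\dagger$, except on an event whose probability tends to zero.

Apply Lemma 1(i) with $x=n^{1/8}$ and $j=9$, and take a union bound over the at most $n^2$ admissible pairs with $k'\ge\sqrt n$. With probability tending to one, all of them satisfy $|R_n-B_n|\le\gamma an^{-1/8}\log n$. The bound thus applies to the random pair $(k_n^\dagger,\hat k_n^\star)$. Finally, (1), (6), (10) and (20) give
$$B_n(k_n^\dagger,\hat k_n^\star)=\frac{\beta\gamma}r\left(\frac{k_n^\dagger}n\right)^r-\int_{n/k_n^\dagger}^\infty A(t)\frac{dt}t+o_P(1)=-\Delta(k_n^\dagger/n)+o_P(1).$$
If the continuous function $\Delta$ has no zero in $(0,3/4]$, it is bounded away from zero on $[\varepsilon,3/4]$, and the last statement follows. ■
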